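# Berry–Esseen bounds and Cramér-type deviations for Monte Carlo solutions of Feynman–Kac equations with systematic sampling selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gentil and Rémillard proved an invariance principle for the error of the first systematic sampling selection, with the random normalisation of the weights replaced by a constant. We obtain quantitative limit theorems for the actual algorithm at any fixed time, with children kept in the order of their parents. The potentials are bounded above and away from zero, and their conditional laws must have, with positive probability, an absolutely continuous component. For bounded test functions, the tails of the standardised error are Gaussian up to a factor $\exp O((1+x^3)/\sqrt N)$ on the whole range $0\le x\le c\sqrt N$, where $N$ is the number of particles. This holds for the particle measure, the logarithm of the normalising constant and the selection error, whenever the asymptotic variance is positive. It yields a Berry–Esseen bound of the optimal order $N^{-1/2}$. The selection error process also satisfies an invariance principle and, when its variance is positive, a functional moderate deviation principle. The proofs rest on a trace formula for a Markov chain on a torus.

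*Keywords:* Feynman–Kac formulae, sequential Monte Carlo, systematic sampling, Berry–Esseen bound, moderate deviations, Markov chains.

*Mathematics Subject Classification:* Primary 65C35, 60F05; Secondary 60F10, 60J05.

## 1. Introduction

Consider a Markov chain $(X_p)_{p\ge0}$ on a standard Borel space $E$, with initial law $\eta_0$ and kernels $(K_p)_{p\ge1}$. Write $\mathcal B_b(E)$ for the bounded measurable real functions, and let $g_1,g_2,\ldots\in\mathcal B_b(E)$ satisfy $\inf g_p>0$. The associated Feynman–Kac measures are
$$\gamma_n(f)=\mathbb E\Big[f(X_n)\prod_{p=1}^n g_p(X_{p-1})\Big],\qquad \eta_n(f)=\frac{\gamma_n(f)}{\gamma_n(1)}.$$
Set $a_p=\eta_{p-1}(g_p)$ and $\hat\eta_{p-1}(f)=\eta_{p-1}(g_pf)/a_p$. Then $\eta_p=\hat\eta_{p-1}K_p$ and $\gamma_n(1)=a_1\cdots a_n$. Particle algorithms imitate the step $\eta_{p-1}\mapsto\hat\eta_{p-1}$ by a selection and the step $\hat\eta_{p-1}\mapsto\eta_p$ by a mutation.

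For multinomial selection and related mean field schemes, the fluctuations are well understood. Del Moral and Tindel [4] proved a Berry–Esseen theorem. Moderate deviation principles are due to Douc, Guillin and Najim [8] and to Del Moral, Hu and Wu [3]. These works use the conditional independence of the new particles.

Systematic sampling selection [1, 2] has no such independence, because one uniform variable drives the whole selection. It can be inconsistent for unfavourably ordered inputs [7, 11], and it is consistent after sorting along the Hilbert curve [11]. Hartley and Rao [12] approximated its variance for a randomly ordered population.

The closest earlier result is Theorem 3.2 of Gentil and Rémillard [10]. For absolutely continuous weights, it gives a Brownian limit for the partial sums of the selection error. It concerns the first step only, it replaces the empirical mean of the weights by a constant, and it has no rate. For stratified selection, Flenghi and Jourdain [9] handled the random normalisation. They proved a central limit theorem for one step when the weights have an absolutely continuous component, and their treatment of later steps rests on a conjecture.

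We treat the true normalisation at every fixed time, under a hypothesis that reduces to that of [9] at the first step. The main result, Theorem 3.1, bounds the relative error of the Gaussian approximation up to the large deviation scale. Corollary 3.1 is the resulting Berry–Esseen bound, and Theorem 3.2 is the process-level statement. We know of no earlier Berry–Esseen bound or moderate deviation theorem for this algorithm.

The method starts from the Markov chain on the circle used in [10]. With all normalisations frozen, the successive family trees of the initial particles are driven by a chain on an $n$-dimensional torus. The true algorithm corresponds to paths that return to their starting point with a prescribed winding number, so its law is expressed by traces of transfer operators. This identity is of Kac–Rice type, like those used for densities of estimators [18]. We estimate the traces by Nagaev's spectral method [13, 15] and a splitting in the manner of Nummelin [16].

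Section 2 describes the algorithm and its frozen version. Section 3 states the results and derives them from a local estimate. The results on the Markov chain are proved in Appendix A.

## 2. Algorithm and sampling selection method

The horizon $n\ge1$ is fixed throughout. We use the conventions $K_0(x,\cdot)=\eta_0$ and $\eta_{-1}=\hat\eta_{-1}=\eta_0$. The constants $c,C>0$, and those implied by $O(\cdot)$, may depend on the model, on $n$ and on the function under study. They never depend on $N$ or on the parameter $\alpha$ below.

### 2.1. The algorithm with systematic sampling

Let $\xi_0^1,\dots,\xi_0^N$ be independent with law $\eta_0$, and let $U=(U_1,\dots,U_n)$ be an independent uniform point of $[0,1)^n$. Write $\eta_p^N=N^{-1}\sum_i\delta_{\xi_p^i}$. For $p=1,\dots,n$, generation $p$ is obtained as follows.

*(Selection)* Put $A_p=\eta_{p-1}^N(g_p)$ and $W_p^i=g_p(\xi_{p-1}^i)/(NA_p)$. The number of children of $\xi_{p-1}^i$ is
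$$M_p^i=\Big\lfloor U_p+\frac1{A_p}\sum_{j\le i}g_p(\xi_{p-1}^j)\Big\rfloor-\Big\lfloor U_p+\frac1{A_p}\sum_{j<i}g_p(\xi_{p-1}^j)\Big\rfloor.\tag{1}$$

*(Mutation)* The $N$ children are numbered in the order of their parents, with no sorting or shuffling. They then move independently according to $K_p$.

The estimator of $\gamma_n(1)$ is $\gamma_n^N(1)=A_1\cdots A_n$. For $f\in\mathcal B_b(E)$, the selection error process is
$$B^N_f(t)=\frac1{\sqrt N}\sum_{i\le Nt}(M_n^i-NW_n^i)f(\xi_{n-1}^i),\qquad t\in[0,1].$$

Call a law on $\mathbb R$ *nonsingular* if its absolutely continuous part is not zero. Our hypothesis is the following.

**(H)** For each $p\in\{1,\dots,n\}$, the law of $g_p$ under $K_{p-1}(x,\cdot)$ is nonsingular for all $x$ in a set of positive $\eta_{p-2}$-measure.

For $n=1$ this is weaker than the hypothesis of [10, Theorem 3.2]. On a Euclidean space, (H) holds if $\eta_0$ and the kernels have densities and each $g_p$ is $C^1$ with $\eta_{p-1}(\nabla g_p\ne0)>0$.

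### 2.2. Frozen normalisation

Let $\mathcal A=\prod_{p=1}^n[\frac12\inf g_p,\,2\sup g_p]$. For $\alpha\in\mathcal A$, the *frozen system* starts from an infinite i.i.d. sequence $(\xi_0^i)_{i\ge1}$ of *roots* and uses $\alpha_p$ instead of $A_p$ in (1). Its expectation is denoted by $\mathbb E_\alpha$.

Let $\mathfrak t_i$ be the family tree of root $i$ up to generation $n$, positions included. The sizes of these trees are bounded uniformly in $\alpha$. Let $\nu_p(k)$ be the number of generation-$p$ descendants of the first $k$ roots, and put $G_p(k)=\sum_{i\le\nu_{p-1}(k)}g_p(\xi_{p-1}^i)$. Then
$$U_p+G_p(k)/\alpha_p=\nu_p(k)+\Theta_p(k),\qquad \Theta_p(k)\in[0,1),\quad 1\le p\le n.\tag{2}$$
Averaging (1) over $U_p$ and using induction on $p$ gives
$$\mathbb E_\alpha\sum_{i\le\nu_p(k)}f(\xi_p^i)=k\,(1+d_p(\alpha))\,\eta_p(f),\qquad d_p(\alpha)=\frac{a_1\cdots a_p}{\alpha_1\cdots\alpha_p}-1.\tag{3}$$
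The symbols $\nu,\Theta,d,a,A$ denote the vectors with coordinates $p=1,\dots,n$, and $\mathbf 1=(1,\dots,1)$. The map $d$ is a diffeomorphism onto its image, and $d(a)=0$.

By an *additive functional* we mean a sum $F(k)=\sum_{i\le k}\phi(\alpha,\mathfrak t_i)$ with the following properties. The function $\phi$ is real, bounded and measurable, it is Lipschitz in $\alpha$ uniformly in the tree, and $\mathbb E_\alpha F(1)=0$ for every $\alpha\in\mathcal A$. We need three examples:

- **(F1)** $\sum_{i\le\nu_n(k)}f(\xi_n^i)$, where $\eta_nf=0$;
- **(F2)** $\sum_{i\le\nu_{p-1}(k)}\big(M_p^i-g_p(\xi^i_{p-1})/\alpha_p\big)f(\xi_{p-1}^i)$;
- **(F3)** $\nu_p(k)-k(1+d_p(\alpha))$.

In the *true system* of Section 2.1 we use the same notation for $k\le N$, with $\alpha=A$. We put $D=d(A)$.

## 3. Properties and results for systematic sampling selection

We begin with the asymptotic variances. The next two lemmas are proved in Appendix A.

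**Lemma 3.1.** *Assume (H), and let $F$ be an additive functional. The limit $\Sigma(\alpha)=\lim_k k^{-1}\operatorname{Cov}_\alpha(\nu(k),F(k))$ of the covariance matrices exists, and $\Sigma(\alpha)=\Sigma(a)+O(|\alpha-a|)$.*

Write
$$\Sigma(a)=\begin{pmatrix}\Gamma&b\\ b^\top&s\end{pmatrix},$$
where $\Gamma$ is $n\times n$. Let $\sigma_p^2(f)$ be the value of $s$ for (F2). Thus $\sigma_1^2(f)$ is the variance in [10, Theorem 3.2] at $\alpha=a_1$. With $f_n=f$ and $f_{p-1}=g_pK_pf_p/a_p$, define
$$v_n^2(f)=\sum_{p=0}^n\hat\eta_{p-1}\big(K_p(f_p^2)-(K_pf_p)^2\big)+\sum_{p=1}^n\sigma_p^2(K_pf_p).\tag{4}$$

**Lemma 3.2.** *Assume (H).*

*(i) Suppose that, for all $x$ in a set of positive $\eta_{p-2}$-measure, $g_p$ is nonsingular under $K_{p-1}(x,\cdot)$ and $f$ is not $K_{p-1}(x,\cdot)$-a.s. constant on $\{2g_p/a_p\notin\mathbb Z\}$. Then $\sigma_p(f)>0$.*

*(ii) The matrix $\Gamma$ is positive definite, and $\Gamma_{nn}=v_n^2(1)$.*

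*(iii) For (F1), $s=v_n^2(f)$, and $s>b^\top\Gamma^{-1}b$ unless $f=0$ $\eta_n$-a.s.*

*(iv) For (F2) with $p=n$, $b=0$.*

Let $\bar\Phi$ denote the tail function of the standard normal law.

**Theorem 3.1.** *Assume (H), and let $f\in\mathcal B_b(E)$. Let $(T_N,v)$ be one of the following pairs:*

*(i) $T_N=\sqrt N(\eta_n^Nf-\eta_nf)$ and $v=v_n(f-\eta_nf)$, where $f$ is not $\eta_n$-a.s. constant;*

*(ii) $T_N=\sqrt N\log(\gamma_n^N(1)/\gamma_n(1))$ and $v=v_n(1)$;*

*(iii) $T_N=B_f^N(1)$ and $v=\sigma_n(f)$, where $\sigma_n(f)>0$.*

*Then $v>0$, and there are $c,C>0$ such that, for all large $N$ and both signs,*
$$\left|\log\frac{\mathbb P(\pm T_N\ge vx)}{\bar\Phi(x)}\right|\le C\,\frac{1+x^3}{\sqrt N},\qquad 0\le x\le c\sqrt N.\tag{5}$$

**Corollary 3.1.** *In each case of Theorem 3.1, for all $N\ge1$ and $x\in\mathbb R$,*
$$|\mathbb P(T_N\ge vx)-\bar\Phi(x)|\le \frac{C\,e^{-cx^2}}{\sqrt N}.$$
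*In particular, $\mathbb E T_N^2=v^2+O(N^{-1/2})$.*

**Theorem 3.2.** *Assume (H). Let $f\in\mathcal B_b(E)$ and $\sigma=\sigma_n(f)$.*

*(i) The process $B_f^N$ converges in law in $D([0,1])$ to $\sigma$ times a Brownian motion, and $\mathbb E B_f^N(1)^2\to\sigma^2$.*

*(ii) Suppose that $\sigma>0$, $x_N\to\infty$ and $x_N=o(\sqrt N)$. Then $B_f^N/x_N$ satisfies a large deviation principle in $D([0,1])$ with speed $x_N^2$. The good rate function is $(2\sigma^2)^{-1}\int_0^1\dot\varphi^2$ if $\varphi$ is absolutely continuous with $\varphi(0)=0$, and $+\infty$ otherwise.*

**Remark 3.1.** The orders cannot be improved. If $f$ is an indicator in case (i), then $T_N$ lives on a lattice of span $N^{-1/2}$, so its Kolmogorov distance to the normal law is at least $cN^{-1/2}$. If $K_n(x,\cdot)$ does not depend on $x$, generation $n$ is i.i.d. Cramér's classical expansion then shows that the term $x^3/\sqrt N$ is needed whenever $\eta_n((f-\eta_nf)^3)\neq0$.

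**Remark 3.2.** In the setting of [10, Theorem 3.2], Lemma 3.2(i) gives $\sigma_1(f)>0$ for every $f$ that is not $\eta_0$-a.s. constant. Potentials with countably many values are excluded by (H), and no uniformity in $n$ is claimed.

Both theorems follow from one local estimate. Let $F$ be an additive functional. Given integers $0=k_0\le\dots\le k_r=N$ and numbers $\beta_1,\dots,\beta_r\in[-1,1]$, set
$$S=\sum_{j=1}^r\beta_j\big(F(k_j)-F(k_{j-1})\big),\qquad \pi_j=\frac{k_j-k_{j-1}}N .$$
Write $\langle\beta\rangle=\sum_j\pi_j\beta_j$, and define $\langle\beta^2\rangle$ and $\langle|\beta|\rangle$ in the same way. Put
$$\tau^2=\langle\beta^2\rangle s-\langle\beta\rangle^2\,b^\top\Gamma^{-1}b.$$

**Proposition 3.1.** *Assume (H), and fix $F$ and $r$. There is $\delta>0$ such that the following holds in the true system for all large $N$, uniformly in $(k_j)$ and $(\beta_j)$. On an enlarged probability space there is an event $\Omega\subset\{|D|<\delta\}$ with $\mathbb P(\Omega^c)\le Ce^{-cN}$ and with two further properties.*

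*(i) On $\{|u|<\delta\sqrt N\}$, the measure $\mathbb P(\Omega,\sqrt ND\in du)$ has density*
$$\varphi_\Gamma(u)\exp O\big((1+|u|^3)/\sqrt N\big),$$
*where $\varphi_\Gamma$ is the $\mathcal N(0,\Gamma)$ density. This density is at most $Ce^{-c|u|^2}$.*

*(ii) Almost surely on $\Omega$, $\mathbb E(e^{zS}\mid\Omega,D)=e^{\kappa(z)}$ for complex $|z|\le\delta$, where $\kappa$ is holomorphic, $\kappa(0)=0$ and*
$$\kappa'(z)=N\big(\tau^2z-\langle\beta\rangle b^\top\Gamma^{-1}D\big)+O\big(1+N\langle|\beta|\rangle(|D|^2+|z|^2)\big).\tag{6}$$

We also use a theorem of Rudzkis, Saulis and Statulevičius [17], in the form given in [6, Theorem 2.1]. Suppose that $X$ has mean 0 and variance 1, and that its $j$th cumulant is bounded in modulus by $(j-2)!/\Delta^{j-2}$ for all $j\ge3$. Then, with universal constants and for $\Delta$ large enough,
$$\mathbb P(X\ge x)=\bar\Phi(x)\exp O\big((1+|x|^3)/\Delta\big),\qquad |x|\le c\Delta.\tag{7}$$
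The cited statement covers $x\ge0$. For $x<0$, apply it to $-X$, which gives $\mathbb P(X\ge x)=\bar\Phi(x)+O(1/\Delta)$.

*Proof of Theorem 3.1.* Positivity of $v$ follows from Lemma 3.2. The two signs are treated alike, so we take the plus sign.

Consider first cases (i) and (iii). Take $r=1$ and $\beta_1=1$. Let $F$ be (F1) for $f-\eta_nf$ in case (i), and (F2) with $p=n$ in case (iii). Then $T_N=S/\sqrt N$, and Lemma 3.2 gives $s=v^2$ and $\tau>0$. Put
$$u=\sqrt ND,\qquad \vartheta=-\Gamma^{-1}b,\qquad \Omega'=\Omega\cap\{|D|<\delta'\},$$
where $\delta'\le\delta/2$ is a small constant. By Proposition 3.1(i), $\mathbb P(\Omega'^c)\le Ce^{-c'N}$ for some $c'=c'(\delta')>0$.

Condition on $\Omega$ and $D$, with $|D|<\delta'$. By (6), the mean of $T_N$ is $\vartheta\cdot u+O((1+|u|^2)/\sqrt N)$. Cauchy's estimate for the remainder in (6), on the circle of radius $(1+|u|)/\sqrt N$, shows that its variance is $\tau^2+O((1+|u|)/\sqrt N)$. On the circle of radius $\delta$ we get $|\kappa^{(j)}(0)|\le (j-2)!\,C^jN$ for $j\ge3$.

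Hence, for small $\delta'$, (7) applies to the standardised variable with $\Delta=c\sqrt N$. The level $vx$ becomes
$$\frac{vx-\vartheta\cdot u}{\tau}+O\Big(\frac{1+x^2+|u|^2}{\sqrt N}\Big),$$
which is in the range of (7) if $\delta'$ and $x/\sqrt N$ are small. Since $|(\log\bar\Phi)'(y)|\le1+|y|$,
$$\mathbb P(T_N\ge vx\mid\Omega,D)=\bar\Phi\Big(\frac{vx-\vartheta\cdot u}\tau\Big)\exp O\Big(\frac{1+x^3+|u|^3}{\sqrt N}\Big).$$

Let $Z\sim\mathcal N(0,\Gamma)$ and $Z'\sim\mathcal N(0,1)$ be independent. The variable $T=(\vartheta\cdot Z+\tau Z')/v$ is standard normal. Integrating in $u$ gives
$$\frac{\mathbb P(T_N\ge vx,\Omega')}{\bar\Phi(x)}=\mathbb E\Big[\exp O\Big(\frac{1+x^3+|Z|^3}{\sqrt N}\Big)\,1_{\{|Z|<\delta'\sqrt N\}}\ \Big|\ T\ge x\Big].\tag{8}$$

Write $Z=hT+Z''$, with $h\in\mathbb R^n$ and $Z''$ independent of $T$. On $\{T\ge x\}$ we have $|Z|\le|h|x+Y$, where $Y=|h|(T-x)+|Z''|$. Moreover $\mathbb P(T-x>y\mid T\ge x)\le e^{-y^2/2}$ for $x,y\ge0$. Therefore $\mathbb E(e^{cY^2}\mid T\ge x)\le C$, uniformly in $x\ge0$.

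Put $Y_*=\min(Y,\delta'\sqrt N)$. On the event in (8), $|Z|^3\le C(x^3+Y_*^3)$. Also
$$|e^{\pm CY_*^3/\sqrt N}-1|\le CN^{-1/2}Y^3e^{C\delta'Y^2},$$
and the right side has conditional expectation $O(N^{-1/2})$ if $\delta'$ is small. Fix such a $\delta'$. If $|h|x\le\delta'\sqrt N/2$, then $\mathbb P(|Z|\ge\delta'\sqrt N\mid T\ge x)\le Ce^{-cN}$. It follows that (8) equals $\exp O((1+x^3)/\sqrt N)$.

In particular, $\mathbb P(T_N\ge vx,\Omega')\ge e^{-c'N/2}$ for $x\le c\sqrt N$, provided $c$ is small and $N$ is large. So $\mathbb P(\Omega'^c)$ is absorbed in the error, and (5) follows.

In case (ii), take $F=0$. Since $T_N=-\sqrt N\log(1+D_n)$, the event $\{T_N\ge vx\}$ equals $\{-u_n\ge vx'\}$, where $x'\ge0$ and $x'=x+O(x^2/\sqrt N)$. Proposition 3.1(i) gives (8), with $T=-Z_n/v$ and with $x'$ in place of $x$ in the Gaussian terms. The rest of the argument is unchanged. ∎

*Proof of Corollary 3.1.* For $0\le x\le c_1\sqrt N$ with $c_1$ small, (5) bounds the difference by
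$$CN^{-1/2}(1+x^3)\,e^{-x^2/2+Cc_1x^2}\le CN^{-1/2}e^{-x^2/4}.$$
For larger $x$, we have $\mathbb P(T_N\ge vx)\le Ce^{-cN}$. This probability vanishes for $x>C\sqrt N$, because $T_N/\sqrt N$ is bounded. These two facts give the bound for $x>c_1\sqrt N$. For $x<0$, use $-T_N$. The bound extends to small $N$ by enlarging $C$, and integrating it gives the second moment. ∎

*Proof of Theorem 3.2.* First let $F$ be any additive functional, and let $0\le k<k'\le N$. Take $r=3$ and $\beta=(0,1,0)$, so that $S=F(k')-F(k)$. Put $\ell=k'-k=N\langle|\beta|\rangle$. For real $|z|\le\delta$, (6) gives
$$\kappa(z)\le C(1+\ell z^2+\ell|z||D|).$$
By Proposition 3.1(i) and $\ell\le N$, we get $\mathbb E(e^{zS};\Omega)\le Ce^{C\ell z^2}$. Since $|S|\le C\ell$, only levels $x\le C\ell$ matter. Markov's inequality, with $|z|$ a small multiple of $x/\ell$, and the bound on $\mathbb P(\Omega^c)$ yield
$$\mathbb P(|F(k')-F(k)|\ge x)\le Ce^{-cx^2/(k'-k)},\qquad x\ge0.\tag{9}$$
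Let $\tilde F_N$ be the polygonal interpolation of $k/N\mapsto F(k)/\sqrt N$. Dyadic chaining on intervals of length $\varepsilon\le1$ turns (9) into
$$\mathbb P\Big(\sup_{|t-t'|\le\varepsilon}|\tilde F_N(t)-\tilde F_N(t')|\ge x\Big)\le C\varepsilon^{-1}e^{-cx^2/\varepsilon}.\tag{10}$$
Thus $\tilde F_N$ is tight in $C([0,1])$, and $\tilde F_N/x_N$ is exponentially tight at speed $x_N^2$.

Now let $F$ be (F2) with $p=n$, so that $b=0$ and $s=\sigma^2$. Fix $0=t_0<\dots<t_r=1$ and put $k_j=\lfloor Nt_j\rfloor$. Let $z=z_N\to0$ be real. By (6),
$$\kappa(z)=\tfrac12N\langle\beta^2\rangle\sigma^2z^2+O(|z|+|z|N|D|^2+N|z|^3).$$
Proposition 3.1(i) gives $\mathbb E(e^{\pm C|z|N|D|^2};\Omega)\to1$, while $\mathbb E(e^{zS};\Omega^c)\le Ce^{C|z|N-cN}$. Hence
$$\log\mathbb Ee^{zS}=\tfrac12N\langle\beta^2\rangle\sigma^2z^2+O(N|z|^3)+o(1).$$

Taking $z$ proportional to $N^{-1/2}$ identifies the finite-dimensional limits, and proves the convergence in (i) for $\tilde F_N$. Taking $z$ proportional to $x_N/\sqrt N$ gives the finite-dimensional deviation principles, by the Gärtner–Ellis theorem. The Dawson–Gärtner theorem and exponential tightness then give (ii) for $\tilde F_N$, as in [5, Section 5.1].

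It remains to compare $\tilde F_N$ with $B_f^N$. We have $F(k)/\sqrt N=B_f^N(\nu_{n-1}(k)/N)$. The sequence $\nu_{n-1}(k)$ increases from $0$ to $N$ by bounded steps. By (10) for (F3), together with Proposition 3.1(i),
$$\mathbb P\Big(\max_{k\le N}|\nu_{n-1}(k)-k|>\varepsilon N\Big)\le C_\varepsilon e^{-c_\varepsilon N}.$$
Outside this event, for large $N$,
$$\|B_f^N-\tilde F_N\|_\infty\le CN^{-1/2}+\sup_{|t-t'|\le2\varepsilon}|\tilde F_N(t)-\tilde F_N(t')|.$$
Apply (10), let $N\to\infty$ and then $\varepsilon\to0$. The difference tends to zero in probability, and the two processes divided by $x_N$ are exponentially equivalent at speed $x_N^2$. Finally, (9) makes $B_f^N(1)^2$ uniformly integrable. ∎

## Appendix A. Results for a Markov chain on the torus

Represent each $K_p(x,\cdot)$ as the law of a measurable function of $x$ and a uniform variable. Attach to root $i$ an array $\omega_i$ of independent uniform variables, and use its entry $(p,j)$ to place the $j$th generation-$p$ member of $\mathfrak t_i$. This defines all the frozen systems and the true system on one probability space. The true system consists of the first $N$ trees of the frozen system evaluated at $\alpha=A$.

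The tree $\mathfrak t_i$ is a function of $(\alpha,\Theta(i-1),\omega_i)$. So $(\Theta(k))_{k\ge0}$ is a Markov chain on the torus $[0,1)^n$, started at $U$. We write $\mathbb E_{\alpha,\theta}$ for the expectation given $U=\theta$.

For fixed $\omega$, let $\Upsilon_\alpha$ be the map $\Theta(0)\mapsto\Theta(1)$. By (2), it adds to $\theta_p$, modulo 1, a function of $\theta_1,\dots,\theta_{p-1}$. Hence it preserves Lebesgue measure. For $\zeta=(y,z)\in\mathbb C^n\times\mathbb C$, define
$$Q_\zeta\varphi(\theta)=\mathbb E_{\alpha,\theta}\big[e^{y\cdot\nu(1)+zF(1)}\varphi(\Theta(1))\big].$$
This operator has norm at most $e^{C|\operatorname{Re}\zeta|}$ on both $L^1$ and $L^\infty$. We denote these operator norms by $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and the norm from $L^1$ to $L^\infty$ by $\|\cdot\|_{1\to\infty}$.

### A.1. Smoothing

**Lemma A.1.** *Assume (H). There are an integer $m$, a number $\varepsilon_0\in(0,1)$ and a measurable $[0,1]$-valued function $\chi$ of $m$ consecutive trees, none depending on $\alpha$, with the following properties.*

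*(i) For all $\alpha$ and $\theta$, the measure $\mathbb E_{\alpha,\theta}[\chi;\Theta(m)\in\cdot\,]$ has a density with values in $[\varepsilon_0,2^n]$.*

*(ii) For each $t\in[-\pi,\pi]^n\setminus\{0\}$, $\sup_\alpha\|Q^m_{(\mathrm it,0)}\|_\infty<1$.*

*(iii) In the true system, let $\chi^{(1)},\dots,\chi^{(k)}$ be the values of $\chi$ on $k$ given disjoint blocks of $m$ consecutive roots. Then $\mathbb E\prod_j(1-\chi^{(j)})\le(1-\varepsilon_0)^k$.*

*Proof.* Fix $q\le n$. Let $h(x,\cdot)$ be a jointly measurable density of the absolutely continuous part of the law of $g_q$ under $K_{q-1}(x,\cdot)$. We use (H), Lebesgue's density theorem and the countability of rational intervals. They provide an interval $I$, a number $\varepsilon>0$ and a set $E_q$ with $\eta_{q-2}(E_q)>0$ such that, for $x\in E_q$,
$$|I\cap\{h(x,\cdot)\ge\varepsilon\}|\ge0.9|I|.$$
For $q=1$ we take $E_1=E$. The convolution of two such densities is at least $0.3\,\varepsilon^2|I|$ on the middle half of $I+I$.

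Put $\ell_0=6\max_p\sup g_p$. Further convolutions give an integer $j_0$, a number $\varepsilon_1>0$ and intervals $J_q$ of length $\ell_0$ with the following property. The total $g_q$-weight of $j_0$ independent generation-$(q-1)$ particles with parents in $E_q$ has a law dominating $\varepsilon_1\mathrm{Unif}(J_q)$.

For $q\ge2$, set $E_{q,q-2}=E_q$ and, going backwards,
$$E_{q,p-1}=\{x:K_p(x,E_{q,p})\ge\varepsilon_2\},\qquad 1\le p\le q-2.$$
These sets grow as $\varepsilon_2$ decreases, and $\eta_p=\hat\eta_{p-1}K_p$. So we can fix $\varepsilon_2>0$ such that $\eta_0(E_{q,0})\ge\varepsilon_2$ for all $q\geq2$.

Any $j$ consecutive particles have between $cj-1$ and $Cj+1$ children. Take $m=nm_0$, and split a block of $m$ roots into $n$ consecutive groups of size $m_0$. For large $m_0$, each group has between $j_0$ and $C$ members in every generation.

For $0\le p<n$, let $\chi_p$ be the product of the following two factors.

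- The first is the indicator that, for every $q\ge p+2$, all generation-$p$ members of group $q$ lie in $E_{q,p}$.
- The second concerns the first $j_0$ generation-$p$ members of group $p+1$. It is zero unless their parents lie in $E_{p+1}$, a condition that is void for $p=0$. Otherwise it is the Radon–Nikodym derivative of $\varepsilon_1\mathrm{Unif}(J_{p+1})$ with respect to the law of their total weight given the parents, evaluated at that total weight. We choose a jointly measurable version with values in $[0,1]$.

Set $\chi=\chi_0\cdots\chi_{n-1}$. Let $\mathcal G_p$ be generated by $U_1,\dots,U_p$ and the generations before $p$. In both the frozen and the true system, the particles of generation $p$ are independent given $\mathcal G_p$. The two factors of $\chi_p$ involve disjoint sets of particles. Therefore:

$(*)$ On $\{\chi_0\cdots\chi_{p-1}>0\}$, the measure $\mathbb E[\chi_p;G_{p+1}(m)\in\cdot\mid\mathcal G_p]$ is a mixture of uniform laws on intervals of length $\ell_0$. Its total mass lies in $[\varepsilon_3,1]$, where $\varepsilon_3=\varepsilon_1\varepsilon_2^{C}$.

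Put $Y_p=\theta_p+G_p(m)/\alpha_p=\nu_p(m)+\Theta_p(m)$. For $Y_p$, the intervals in $(*)$ have length at least 3. The fractional part of a uniform variable on such an interval has a density with values in $[\frac12,2]$. Applying $(*)$ successively for $p=n-1,\dots,0$ proves (i), with $\varepsilon_0=(\varepsilon_3/2)^n$.

For (ii), let $p$ be the largest index with $t_p\ne0$. At least half of an interval of length at least 3 can be tiled by intervals of length 2. By $(*)$, the law of $(Y_1,\dots,Y_p,\Theta_{p+1}(m),\dots,\Theta_n(m))$ therefore dominates a measure of mass at least $\varepsilon_0$ with two properties. The last $n-p$ coordinates are uniform and independent of the others. Given $Y_1,\dots,Y_{p-1}$, the law of $Y_p$ is a mixture of uniform laws on intervals of length 2.

If $Y$ is uniform on an interval of length 2, then
$$|\mathbb E[e^{\mathrm it_p\lfloor Y\rfloor}\varphi(\{Y\})]|\le|\cos(t_p/2)|\,\|\varphi\|_\infty,$$
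where $\{Y\}$ is the fractional part. Hence $\|Q^m_{(\mathrm it,0)}\|_\infty\le1-\varepsilon_0(1-|\cos(t_p/2)|)$.

For (iii), the variables $\chi_p^{(j)}$, $1\le j\le k$, are independent given $\mathcal G_p$. So $(*)$ yields
$$\mathbb E\Big[\prod_j\big(1-\varepsilon_3^{n-1-p}\chi_0^{(j)}\cdots\chi_p^{(j)}\big)\Bigm|\mathcal G_p\Big]\le\prod_j\big(1-\varepsilon_3^{n-p}\chi_0^{(j)}\cdots\chi_{p-1}^{(j)}\big).$$
Iterate from $p=n-1$ down to $p=0$. ∎

Let $\Pi_0\varphi=\int\varphi$. By part (i), $Q_0^m=\varepsilon_0\Pi_0+(1-\varepsilon_0)Q'$, where $Q'$ is a Markov kernel preserving Lebesgue measure. Thus, for some $\rho<1$,
$$\|Q_0^k-\Pi_0\|_1+\|Q_0^k-\Pi_0\|_\infty\le C\rho^k.\tag{11}$$

The map $\zeta\mapsto Q_\zeta$ is holomorphic, with $\|Q_\zeta-Q_0\|_\infty=O(|\zeta|)$ near 0. We may therefore apply the perturbation theorem for a simple isolated eigenvalue [13, Chapter III]. Its constants are uniform in $\alpha$, because this bound and (11) are. After increasing $\rho<1$, it gives the following for $\zeta$ in a fixed ball around 0. The operator $Q_\zeta$ on $L^\infty$ has an eigenvalue $\lambda(\zeta)=e^{\Lambda_\alpha(\zeta)}$ with a rank-one spectral projection $\Pi_\zeta$. Both $\Lambda_\alpha$ and $\Pi_\zeta$ are holomorphic and uniformly bounded, $\Lambda_\alpha(0)=0$, $|\lambda(\zeta)|>\rho$, and
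$$\|Q_\zeta^k-\lambda(\zeta)^k\Pi_\zeta\|_\infty\le C\rho^k.\tag{12}$$

Consequently, $k^{-1}\log\mathbb E_\alpha e^{y\cdot\nu(k)+zF(k)}\to\Lambda_\alpha(\zeta)$ uniformly near 0. So $\Sigma(\alpha)$ exists and, by (3),
$$\Lambda_\alpha(\zeta)=(\mathbf 1+d(\alpha))\cdot y+\tfrac12\zeta^\top\Sigma(\alpha)\zeta+O(|\zeta|^3).\tag{13}$$

### A.2. The asymptotic covariance

*Proof of Lemma 3.1.* Only the Lipschitz estimate remains. The argument is of Lasota–Yorke type; compare [14].

Fix $\omega$. We claim that the trees built from $(a,\theta)$ and $(\alpha,\theta+h)$ coincide, except for $\theta$ in a set of measure $O(|h|+|\alpha-a|)$. Indeed, suppose that they agree up to generation $p-1$. They then agree up to generation $p$ unless one of boundedly many numbers $\theta_p+(\text{partial sum of weights})/a_p$ is within $|h|+C|\alpha-a|$ of an integer. These partial sums do not depend on $\theta_p$, which proves the claim.

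Write $Q^{(\alpha)}$ for $Q_0$ at parameter $\alpha$. Let $\mathsf T_h$ be translation by $h$, and put $[\varphi]=\sup_{h\ne0}\|\mathsf T_h\varphi-\varphi\|_1/|h|$. If $\alpha=a$ and the two trees coincide, then $\Upsilon_a(\theta+h)=\Upsilon_a(\theta)+h$. Hence
$$\|\mathsf T_hQ^{(a)}\varphi-Q^{(a)}\mathsf T_h\varphi\|_1\le C|h|\,\|\varphi\|_\infty.\tag{14}$$
For a given $\omega$ there are boundedly many possible trees. So if $h=0$ and the trees coincide, $\Upsilon_\alpha(\theta)-\Upsilon_a(\theta)$ takes one of boundedly many values, each of size $O(|\alpha-a|)$. Since $\Upsilon_a$ preserves measure,
$$\|\varphi\circ\Upsilon_\alpha-\varphi\circ\Upsilon_a\|_1\le C|\alpha-a|\,(\|\varphi\|_\infty+[\varphi]).\tag{15}$$

Let $Y_\alpha(\theta,\omega)=(\nu(1)-\mathbf 1-d(\alpha),F(1))$. Let $\psi_0^\alpha(\theta)$ be its average over $\omega$, and put $\psi_k^\alpha=(Q^{(\alpha)})^k\psi_0^\alpha$. The claim gives $\|Y_\alpha-Y_a\|_1\le C|\alpha-a|$ and $[\psi_0^a]\le C$. The functions $\psi_k^\alpha$ have integral zero, so $\|\psi_k^\alpha\|_\infty\le C\rho^k$.

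By (14), $(\mathsf T_h-I)\psi^a_{k+1}$ is the sum of $Q^{(a)}(\mathsf T_h-I)\psi_k^a$ and a function with integral zero and $L^1$ norm $O(|h|\rho^k)$. Iterating and using (11), we get $[\psi_k^a]\le C(k+1)\rho^k$. Next,
$$\psi_k^\alpha-\psi_k^a=(Q^{(\alpha)})^k(\psi_0^\alpha-\psi_0^a)+\sum_{j<k}(Q^{(\alpha)})^{k-1-j}(Q^{(\alpha)}-Q^{(a)})\psi_j^a.$$
Each power of $Q^{(\alpha)}$ here acts on a function with integral zero. By (11) and (15),
$$\|\psi_k^\alpha-\psi_k^a\|_1\le C|\alpha-a|(k+1)^2\rho^k.$$

The covariance of two increments of $(\nu,F)$ at lag $k+1$ is $\mathbb E\int Y_\alpha\,(\psi_k^\alpha\circ\Upsilon_\alpha)^\top d\theta$. By the preceding bounds, it differs from its value at $a$ by $O(|\alpha-a|(k+1)^2\rho^k)$. At lag 0 the difference is $O(|\alpha-a|)$. Summing over the lags finishes the proof. ∎

*Proof of Lemma 3.2.* We work in the frozen system with $\alpha=a$.

(i) Put $w=g_p/a_p$, $w_i=w(\xi_{p-1}^i)$, $s_i=w_1+\dots+w_i$ and $e_l(y)=e^{2\pi\mathrm ily}$. The $i$th summand of (F2) is $f(\xi_{p-1}^i)(\{U_p+s_{i-1}\}-\{U_p+s_i\})$. So the $l$th Fourier coefficient of $F(k)$, as a function of $U_p$, has modulus $|Z_l|/(2\pi l)$, where
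$$Z_l=\sum_{i\le\nu_{p-1}(k)}f(\xi_{p-1}^i)(1-e_l(w_i))\,e_l(s_{i-1}).$$

Given $\mathcal G_{p-1}$, reveal these particles one at a time. The $i$th martingale increment of $Z_l$ is $e_l(s_{i-1})$ times the centred version of $f(\xi^i_{p-1})(1-e_l(w_i))+r_ie_l(w_i)$, for some $\mathcal G_{p-1}$-measurable $r_i$. Let $\Delta_l(x)$ be the squared distance in $L^2(K_{p-1}(x,\cdot))$ from $f(1-e_l(w))$ to the span of $1$ and $e_l(w)$. Then $\mathbb E_a|Z_l|^2\ge k\,\hat\eta_{p-2}(\Delta_l)$, and Bessel's inequality gives
$$\sigma_p^2(f)\ge(16\pi^2)^{-1}\hat\eta_{p-2}(\Delta_1+\Delta_2).$$

Suppose that $\Delta_1(x)=\Delta_2(x)=0$ and that $w$ is nonsingular under $K_{p-1}(x,\cdot)$. With $X=e_1(w)$, there are constants such that
$$f=\frac{c_1+c_2X}{1-X}=\frac{c_3+c_4X^2}{1-X^2}\qquad\text{a.s. on }\{X^2\ne1\}.$$
The law of $X$ is not carried by a finite set, so the two rational functions coincide. The first has no pole at $-1$. Hence $c_4=-c_3$, and $f=c_3$ a.s. on $\{2w\notin\mathbb Z\}$. This proves (i). In particular, (H) implies $\sigma_p(1/g_p)>0$.

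(ii) and (iii). Let $\eta_nf=0$, let $y\in\mathbb R^n$, and put $y_0=0$. Consider $y\cdot\nu(k)+\sum_{i\le\nu_n(k)}f(\xi_n^i)$, and define
$$f_n=f+y_n,\qquad f_{p-1}=g_pK_pf_p/a_p+y_{p-1}.$$
The variable under consideration is the sum of $\sum_{i\le k}f_0(\xi_0^i)$ and, for each $p\ge1$, two further terms. The first is the functional (F2) at step $p$ for $K_pf_p$. The second is the mutation error
$$\sum_{i\le\nu_p(k)}\big(f_p(\xi_p^i)-K_pf_p(\text{parent of }\xi_p^i)\big).$$
In chronological order, these terms are martingale differences. So the asymptotic variance is the right side of (4), computed with the present functions $f_p$. This gives the formulas for $\Gamma_{nn}$ and $s$.

Suppose that this variance vanishes. Then $f_0$ is $\eta_0$-a.s. constant. If $f_{p-1}$ is $\eta_{p-1}$-a.s. constant, then $K_pf_p$ is a.s. a multiple of $1/g_p$. The multiple is zero because $\sigma_p(1/g_p)>0$. The vanishing of the mutation term then forces $f_p=0$ $\eta_p$-a.s.

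By induction, $f_p=0$ and $K_pf_p=0$ a.s. for all $p\ge1$. Hence $y_1=\dots=y_{n-1}=0$ and $f=-y_n$ a.s. As $\eta_nf=0$, we get $y=0$ and $f=0$ a.s. Applying this to scalar multiples of $f$ proves both positivity statements.

(iv) The variable $F(k)$ is centred given $U_1,\dots,U_{n-1}$ and the generations before $n$. It is therefore uncorrelated with every $G_p(k)$. By (2), its covariance with $\nu_p(k)$ is $O(\sqrt k)$, so $b=0$. ∎

### A.3. The trace formula

Let $\mathcal C_l(U)$ be the dyadic cube of side $2^{-l}$ that contains $U$.

**Lemma A.2.** *Let $N\ge2$. Let $\Xi$ be a bounded measurable function of $\alpha$ and of $N$ trees, continuous in $\alpha$ when the trees are fixed. Its expectation in the true system, with $\alpha=A$, is*
$$\mathbb E\,\Xi=\lim_{l\to\infty}\int_{\mathcal A}\frac{N^n\,2^{nl}}{\alpha_1\cdots\alpha_n}\,\mathbb E_\alpha\big[\Xi;\ \nu(N)=N\mathbf 1,\ \Theta(N)\in\mathcal C_l(U)\big]\,d\alpha.$$

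*Proof.* Fix $U$ and the arrays $\omega_i$. Then $G_p(N)$ depends on $\alpha$ only through $\alpha_1,\dots,\alpha_{p-1}$. By (2), for each $\theta\in\mathcal C_l(U)$ the equations $\nu(N)=N\mathbf 1$ and $\Theta(N)=\theta$ have exactly one solution $\alpha(\theta)$. It is given recursively by
$$\alpha_p=\frac{G_p(N)}{N+\theta_p-U_p},$$
and it belongs to $\mathcal A$. Changing variables one coordinate at a time, we find that the integral in $\alpha$, before taking expectations, equals
$$2^{nl}\int_{\mathcal C_l(U)}\Xi\big|_{\alpha=\alpha(\theta)}\ \prod_{p=1}^n\frac N{N+\theta_p-U_p}\,d\theta.$$
This is bounded by $2^n\sup|\Xi|$.

Almost surely, no argument of an integer part in (1) is an integer. By induction on $p$, the first $N$ trees at $\alpha(\theta)$ are then those of the true system for all $\theta$ close to $U$, and $\alpha(\theta)\to A$ as $\theta\to U$. Dominated convergence concludes the proof. ∎

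For an operator $\mathcal M$, put $\operatorname{Tr}_l\mathcal M=2^{nl}\sum_{\mathcal C}\int_{\mathcal C}\mathcal M1_{\mathcal C}$, where the sum is over the dyadic cubes of side $2^{-l}$. Then $|\operatorname{Tr}_l\mathcal M|\le\|\mathcal M\|_{1\to\infty}$. If $\mathcal M$ has a bounded rank-one kernel $h_1(\theta)h_2(\theta')$, martingale convergence gives $\operatorname{Tr}_l\mathcal M\to\int h_1h_2=\operatorname{tr}\mathcal M$.

*Proof of Proposition 3.1.*

**Step 1: splitting and Fourier inversion.** Choose $j_*$ with $N'=k_{j_*}-k_{j_*-1}\ge N/r$, and write $N'=m'+mk$ with $0\le m'<m$. Divide the last $mk$ roots of this stretch into $k$ blocks, and put $\bar\chi=1-\prod_{i\le k}(1-\chi^{(i)})$. Let $\Omega_0$ be an event whose conditional probability, given the true system, is $\bar\chi$. By Lemma A.1(iii), $\mathbb P(\Omega_0^c)\le Ce^{-cN}$. We take $\Omega=\Omega_0\cap\{|D|<\delta\}$, with $\delta$ chosen below.

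Write $Q_\zeta^m=R_\zeta+V_\zeta$, where the two terms are obtained by inserting $\chi$ and $1-\chi$ in the expectation. Lemma A.1(i) and the invariance of Lebesgue measure give
$$\|R_\zeta\|_{1\to\infty}\le2^ne^{C|\operatorname{Re}\zeta|},\qquad \max(\|V_\zeta\|_1,\|V_\zeta\|_\infty)\le(1-\varepsilon_0)e^{C|\operatorname{Re}\zeta|}.\tag{16}$$

For $y\in\mathbb C^n$ and $t\in[-\pi,\pi]^n$, put $\zeta_j=(y+\mathrm it,\beta_jz)$ and $\zeta=\zeta_{j_*}$. Let $P_1$ and $P_2$ be the ordered products of the operators $Q_{\zeta_j}^{N\pi_j}$ over $j<j_*$ and $j>j_*$, respectively. Set $\mathcal M=P_1\mathcal M_0P_2$, where
$$\mathcal M_0=Q_\zeta^{N'}-Q_\zeta^{m'}V_\zeta^k=\sum_{i=0}^{k-1}Q_\zeta^{m'+mi}R_\zeta V_\zeta^{k-1-i}.\tag{17}$$
Define
$$\mathcal I_l(\alpha,z)=2^{nl}\,\mathbb E_\alpha\big[\bar\chi e^{zS};\ \nu(N)=N\mathbf 1,\ \Theta(N)\in\mathcal C_l(U)\big].$$
The Markov property and Fourier inversion on $\mathbb Z^n$ give, for every $y\in\mathbb C^n$,
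$$\mathcal I_l(\alpha,z)=(2\pi)^{-n}\int_{[-\pi,\pi]^n}e^{-N(y+\mathrm it)\cdot\mathbf 1}\operatorname{Tr}_l\mathcal M\,dt.\tag{18}$$
For fixed $N$ and bounded $(y,z)$, (16) and (17) bound the integrand uniformly in $l$, $\alpha$ and $t$. This justifies the limits under integral signs below.

**Step 2: the trace near the origin.** Suppose that $|y+\mathrm it|+|z|\le\delta_1$, with $\delta_1$ small, and write $\lambda=\lambda(\zeta)$. Iterating the identity $\lambda^m\Pi_\zeta=\Pi_\zeta R_\zeta+\Pi_\zeta V_\zeta$ gives
$$\Pi_\zeta=\sum_{i\ge0}\lambda^{-m(i+1)}\Pi_\zeta R_\zeta V_\zeta^i.$$
By (16), $\|\Pi_\zeta\|_{1\to\infty}\le C$.

The first expression in (17) gives $\Pi_\zeta\mathcal M_0=\lambda^{N'}\Pi_\zeta-\lambda^{m'}\Pi_\zeta V_\zeta^k$. The second, with (12) and (16), gives $\|(I-\Pi_\zeta)\mathcal M_0\|_{1\to\infty}\le Ce^{-cN}$. Also $\|P_1\|_\infty\|P_2\|_1\le e^{C\delta_1N}$. After decreasing $\delta_1$, we obtain
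$$\|\mathcal M-\lambda^{N'}P_1\Pi_\zeta P_2\|_{1\to\infty}\le Ce^{-cN}.$$

The operator $P_1\Pi_\zeta P_2$ has a bounded kernel of rank at most one. Put
$$H=\operatorname{tr}(P_1\Pi_\zeta P_2)\prod_{j\ne j_*}\lambda(\zeta_j)^{-N\pi_j}.$$
This is a holomorphic function of $(y+\mathrm it,z)$. It equals 1 at the origin, and it is uniformly bounded by (12). Hence $H=1+O(|y+\mathrm it|+|z|)$. Define
$$L(y,z)=\sum_j\pi_j\Lambda_\alpha(y,\beta_jz)-y\cdot\mathbf 1.$$
Decreasing $\delta_1$ once more, we have, for some $c_0>0$,
$$\limsup_{l\to\infty}\big|e^{-N(y+\mathrm it)\cdot\mathbf 1}\operatorname{Tr}_l\mathcal M-He^{NL(y+\mathrm it,z)}\big|\le Ce^{-c_0N}.\tag{19}$$

**Step 3: normalisations far from $a$.** Write $d=d(\alpha)$, and suppose that $|d|\ge\delta/2$. For real $y$, the indicator of $\{\nu(N)=N\mathbf 1\}$ is at most $e^{y\cdot(\nu(N)-N\mathbf 1)}$. So $\mathcal I_l(\alpha,0)\le e^{-Ny\cdot\mathbf 1}\operatorname{Tr}_l\mathcal M$, with $t=0$ and $z=0$.

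Take $y=-\varepsilon d/|d|$. By (13), $L(y,0)\le-\varepsilon\delta/2+C\varepsilon^2$, which is negative for small $\varepsilon$. Thus (19) gives $\limsup_l\mathcal I_l(\alpha,0)\le Ce^{-cN}$, with $c$ depending on $\delta$.

Apply Lemma A.2 to $\bar\chi$ times a continuous function of $\alpha$ lying between $1_{\{|d|\ge\delta\}}$ and $1_{\{|d|\ge\delta/2\}}$. It yields $\mathbb P(\Omega_0,|D|\ge\delta)\le CN^ne^{-cN}$. This proves the bound on $\mathbb P(\Omega^c)$ for any fixed $\delta>0$.

**Step 4: the saddle point.** Now let $|d|<\delta$ and $|z|\le2\delta$. Put $\epsilon=|d|+|y|+|z|$. By (13), Cauchy's estimates and Lemma 3.1,
$$\begin{aligned}\nabla_yL&=d+\Gamma y+\langle\beta\rangle bz+O(\epsilon^2),\qquad \nabla_y^2L=\Gamma+O(\epsilon),\\ \partial_zL&=\langle\beta\rangle b\cdot y+\langle\beta^2\rangle sz+O(\langle|\beta|\rangle\epsilon^2).\end{aligned}$$
For small $\delta$, the map $y\mapsto y-\Gamma^{-1}\nabla_yL$ is a contraction of a small complex ball into itself. Its fixed point is holomorphic in $z$ and satisfies
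$$y(z)=-\Gamma^{-1}(d+\langle\beta\rangle bz)+O(|d|^2+|z|^2).$$
Put $\Psi(z)=L(y(z),z)$. Since $\Psi'(z)=\partial_zL(y(z),z)$,
$$\begin{aligned}\Psi(0)&=-\tfrac12d^\top\Gamma^{-1}d+O(|d|^3),\\ \Psi'(z)&=\tau^2z-\langle\beta\rangle b^\top\Gamma^{-1}d+O\big(\langle|\beta|\rangle(|d|^2+|z|^2)\big).\end{aligned}\tag{20}$$

Use $y=y(z)$ in (18). For small $t$,
$$L(y(z)+\mathrm it,z)=\Psi(z)-\tfrac12t^\top\Gamma t+O\big((|d|+|z|+|t|)|t|^2\big).$$
Fix $\delta_2\le\delta_1/2$ such that the remainder has modulus at most $\frac14t^\top\Gamma t$ for $|t|\le\delta_2$ and all small $\delta$. Rescale $t$ by $\sqrt N$ and use $|e^x-1|\le|x|e^{|x|}$. The integral of $(2\pi)^{-n}He^{NL}$ over $|t|\le\delta_2$ then equals
$$\frac{e^{N\Psi(z)}}{(2\pi N)^{n/2}\sqrt{\det\Gamma}}\Big(1+O\big(|d|+|z|+N^{-1/2}\big)\Big).\tag{21}$$

For $|t|\ge\delta_2$, use Lemma A.1(ii), compactness in $t$, and the Lipschitz continuity of $Q_\zeta^m$ in $\zeta$, which is uniform in $\alpha$. They give $\|Q_\zeta^m\|_\infty\le\rho'<1$, with the same $\rho'$ for all small $\delta$. By (16) and (17), the integrand in (18) is then $O(e^{C\delta N-c_1N})$, where $c_1>0$ does not depend on $\delta$.

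Since $|e^{N\Psi(z)}|\ge e^{-C\delta^2N}$, this term and the error in (19) are absorbed in the error of (21) when $\delta$ is small. So every limit point of $\mathcal I_l(\alpha,z)$, as $l\to\infty$, has the form (21).

**Step 5: return to the true system.** Apply Lemma A.2 to $\bar\chi e^{zS}$ times an arbitrary continuous function of $\alpha$ with compact support in $\{|d|<\delta\}$. It follows that the measure $\mathbb E[e^{zS};\Omega,A\in d\alpha]$ has a density. Almost everywhere on that set, the density is $N^n/(\alpha_1\cdots\alpha_n)$ times an expression of the form (21).

The Jacobian of $\alpha\mapsto d$ has modulus $\prod_p(1+d_p)/\alpha_p$. Hence $\mathbb E[e^{zS};\Omega,\sqrt ND\in du]$ has density
$$\frac{e^{N\Psi(z)}}{(2\pi)^{n/2}\sqrt{\det\Gamma}}\Big(1+O\big(|d|+|z|+N^{-1/2}\big)\Big),\qquad d=u/\sqrt N.\tag{22}$$
Taking $z=0$ and using (20) proves (i) for small $\delta$.

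For almost every $u$, (22) holds simultaneously on a countable dense set of values of $z$. Since $S$ is bounded, its conditional Laplace transform is entire, and the estimate extends by continuity to $|z|\le2\delta$. Divide (22) by its value at $z=0$. For small $\delta$ and large $N$,
$$\big|\mathbb E(e^{zS}\mid\Omega,D)\,e^{-N(\Psi(z)-\Psi(0))}-1\big|\le\tfrac12,\qquad|z|\le2\delta.$$
The principal logarithm of this product is holomorphic and bounded, so its derivative is $O(1)$ on $|z|\le\delta$. Therefore $\kappa'=N\Psi'+O(1)$, and (20) gives (6). ∎
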